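# How Lucky Can a Learner Be? Sharp Lower Tails of Variance-Dependent Regret for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Gu (2025) proved that the regret of a $d$-dimensional linear contextual bandit over $K$ rounds with total noise variance $\Lambda$ is $\Omega(d\sqrt\Lambda/\log^6(dK))$ with probability $1-1/K$, even if a "weak adversary" picks the variances to help the learner. We ask how small the exceptional probability can be made. Let $n=d-1$ and $L=\log(\Lambda/n^2)$. For Gaussian noise, adaptive decision sets and every $d\ge2$, the best achievable probability of having regret at most $R$ is $e^{-J(R)}$, up to lower-order terms in the exponent, where
$$J(R)=\frac{\big(n\sqrt{\Lambda L}-R\big)_+^2}{2n\Lambda}+n\log_+\frac{n\sqrt\Lambda}{R}.$$
So the optimal lower tail is Gaussian down to $R\approx n\sqrt\Lambda$. Below that level, no algorithm has a better exponent than guessing the weight vector and ignoring all rewards. We also determine how much the weak adversary gains by keeping the total variance secret. In high dimension the best lower bound drops to $(2+o(1))d\sqrt\Lambda$, and the constant $2$ is exact.

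## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks a feature vector from a changing decision set and observes a noisy linear reward. If round $k$ has noise variance $\sigma_k^2$, the difficulty is governed by $\Lambda_K=\sum_{k=1}^K\sigma_k^2$. Zhao et al. (2023) proved the following upper bound.

**Theorem 1.1** (Zhao et al., 2023). *With high probability, the SAVE algorithm has regret $\tilde O(d\sqrt{\Lambda_K}+d)$.*

He and Gu (2025) proved a lower bound of $\Omega(d\sqrt{\Lambda_K}/\log K)$ on the expected regret for every prefixed variance sequence with $\Lambda_K=\Omega(d^2)$. They also let a *weak adversary*, who cooperates with the learner, choose each $\sigma_k$ from the history. Such an adversary can switch the noise off after a lucky stretch, so the lower bound has to hold on almost every run.

**Theorem 1.2** (He and Gu, 2025). *For every algorithm and weak adversary there is an instance on which, if $\Lambda_K=\Omega(d^2)$, then with probability at least $1-1/K$,*
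$$\mathrm{Regret}(K)\ge\Omega\big(d\sqrt{\Lambda_K}/\log^6(dK)\big).$$

This is an unusual statement. Most bandit lower bounds say that the regret is sometimes large, whereas this one says that it is almost never small. It is the analogue of a strong converse in channel coding. The confidence level $1-1/K$, however, comes from repeating one construction in polylogarithmically many blocks of coordinates, and says nothing about the true limit. This leads to the question:

> *With what probability can a learner, helped by the choice of variances, beat the variance-dependent lower bound?*

### 1.1 Our Contributions

We determine the exponent of this probability, including its leading constant, for every $d\ge2$ (Theorems 4.1 and 4.2). For example, fix $d\ge4$ and take unit variances. The largest regret that can be forced with probability $1-1/K$ is
$$\Big(d-1-\sqrt{2(d-1)}+o(1)\Big)\sqrt{K\log K}.$$
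For $d=3$ it is $\sqrt K$ up to logarithmic factors, and for $d=2$ it is at most $8$.

We then let the weak adversary choose the total variance as well. In high dimension, the factor $1/\log^6(dK)$ of Theorem 1.2 can be replaced by any constant below $2$, and by no constant above $2$ (Theorems 5.1 and 5.2).

The proofs rest on three ideas.

- **A regret-tilted posterior.** On a paraboloid of actions, the regret is quadratic in the weight vector. The posterior therefore stays Gaussian after reweighting by $e^{-\eta\,\mathrm{Regret}}$. Centering each decision set at the mean of this measure gives a sharp bound on $\mathbb E e^{-\eta\,\mathrm{Regret}}$.
- **An overconfident learner.** The optimal tail is attained by an algorithm that acts as if the noise were smaller than it is. A change of measure computes the chance that the noise bears it out.
- **Feedback control of the curvature.** When the total variance is unknown, the environment adjusts the paraboloid so that the regret follows $2n\sqrt{\Lambda_k}$ and no information is given away early.

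**Notation.** We write $n=d-1$, $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_P^2=x^\top Px$. The constants $C$, $C_0$, $L_0$ and those in $O(\cdot)$ are absolute. Symbols introduced for one construction are local to it.

## 2 Related Work

**Heteroscedastic Linear Bandits.** Variance-dependent upper bounds were developed by Zhou et al. (2021) and Zhao et al. (2023), among others. Jia et al. (2024) proved lower bounds under a variance budget, and He and Gu (2025) treated general sequences. Zhao et al. (2026) studied simple regret with a fixed action set.

**Lower Bounds for Linear Contextual Bandits.** Li et al. (2019) proved an $\Omega(d\sqrt{K\log K})$ bound in expectation by probing the weight vector at geometrically finer scales. We use the same principle. Zhang (2022) gave an upper bound of that order. Jin (2026) built hard adaptive decision sets from a Gaussian posterior, using the trace of its precision as a budget. The trade-off between quadratic regret and information appears in Rusmevichientong and Tsitsiklis (2010) and Keskin and Zeevi (2014). All of these lower bounds concern expected regret.

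**Regret Tails and Strong Converses.** Gerchinovitz and Lattimore (2016), Fan and Glynn (2021) and Panda and Agrawal (2026) study the chance that regret is unusually *large*. For the opposite tail, the closest work we know is Theorem 1.2, together with He and Gu's remark that random guessing limits such bounds for a fixed decision set. Our two bounds parallel those of Arimoto (1973) and Dueck and Körner (1979) for coding above capacity, which also use an exponential moment and a change of channel. The preservation of Gaussian measures under exponentiated quadratic costs is familiar from risk-sensitive control (Whittle, 1981).

## 3 Preliminaries

An *instance* consists of a weight vector $\mu\in\mathbb R^d$ with $\|\mu\|\le1$ and a rule for generating decision sets. Round $k=1,\dots,K$ has three steps.

1. The weak adversary announces $\sigma_k\in[0,1]$. It sees past decision sets, actions and rewards, but not $\mu$.
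2. The environment presents a nonempty compact subset $\mathcal D_k$ of the unit ball. It may use $\mu$, $\sigma_k$, the history and its own randomness.
3. The learner picks $x_k\in\mathcal D_k$ and observes $r_k=\langle\mu,x_k\rangle+\sigma_k\xi_k$, where $\xi_k$ is a fresh standard normal variable.

We call the learner and the weak adversary a *team*. They may share a random seed. A prefixed variance sequence is a special weak adversary. Put
$$\Lambda_k=\sum_{j\le k}\sigma_j^2,\qquad \mathrm{Regret}(k)=\sum_{j\le k}\max_{x\in\mathcal D_j}\langle\mu,x-x_j\rangle .$$
Our hard instances draw $\mu$ from a prior that does not depend on the team. For a given team and horizon, averaging yields a deterministic $\mu$ with the same guarantee.

**Remark 3.1.** Our decision sets depend on past rewards. The protocol of He and Gu allows arbitrary decision sets, although their construction reacts only to the variances. They also assume bounded noise. Clipping $\xi_k$ to $[-B,B]$ gives centered bounded noise of variance at most $\sigma_k^2$, and changes every probability by at most $2Ke^{-B^2/2}$. So at confidence $1-1/\mathrm{poly}(K)$ our lower bounds carry over with $B=O(\sqrt{\log K})$.

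## 4 Lower Tail of the Regret with Prefixed Total Variance

In this section the environment knows a level $\Lambda$ that the total variance has to reach. The individual variances may be prefixed or adaptive.

### 4.1 Main Results

Given $\Lambda$ and $R$, define
$$L=\log\frac{\Lambda}{n^2},\qquad h=\frac R{n\sqrt\Lambda},\qquad M=L+2\log_+\frac1h,\qquad J(R)=\frac n2\big(\sqrt L-h\big)_+^2+n\log_+\frac1h .$$

**Theorem 4.1.** *Let $d\ge2$, $L\ge L_0$ and $R\ge1$. There is a random instance such that, for every $K$ and every team,*
$$\mathbb P\big(\Lambda_K\ge\Lambda,\ \mathrm{Regret}(K)\le R\big)\le\exp\big(-J(R)+3n\log M\big).$$

**Theorem 4.2.** *Let $d\ge2$, $L\ge L_0$ and $R\ge1$, with $\sigma_k\equiv1$ and $\Lambda=K$. There is an algorithm such that, on every instance,*
$$\mathbb P\big(\mathrm{Regret}(K)\le R\big)\ge\exp\big(-J(R)-Cn\sqrt L\big).$$

**Remark 4.3.** Fix $\epsilon>0$. For $R\le(1-\epsilon)n\sqrt{\Lambda L}$, the exponent $J(R)$ has order $nM$. Both error terms are then $o(J(R))$ as $\Lambda/d^2\to\infty$, uniformly in $d$. Thus $J$ is the exact exponent of the best team, and constant variances already attain it. Other particular variance sequences may be harder.

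The second term of $J$ comes from *blind guessing*: draw a uniform unit vector $u$ and always maximize $\langle u,x\rangle$. Each round then costs at most $2\|u-\mu/\|\mu\|\|$. By Lemma D.2, on every instance and for any noise,
$$\mathbb P\big(\mathrm{Regret}(K)\le R\big)\ge\tfrac12\big(R/(4K)\big)^n,\qquad 0<R\le4K.\tag{4.1}$$

For unit variances, let $R^*(\delta)$ be the supremum of those $R$ such that every algorithm has an instance with $\mathbb P(\mathrm{Regret}(K)\le R)\le\delta$.

**Corollary 4.4.** *Fix $d\ge2$ and $a>0$, and let $K\to\infty$. If $a<n/2$, then*
$$R^*(K^{-a})=\big(n-\sqrt{2an}+o(1)\big)\sqrt{K\log K}.$$
*If $n/2\le a<n$, then eventually $K^{1-a/n}/\log^4K\le R^*(K^{-a})\le8K^{1-a/n}$. If $a\ge n$, then $R^*(K^{-a})\le8$.*

*Proof.* For $R=c\sqrt{K\log K}$ with $0<c<n$, we have $J(R)=((n-c)^2/(2n)+o(1))\log K$, and both error terms are $o(\log K)$. This gives the first claim. In the second case, take $R=K^{1-a/n}/\log^4K$. Then $J(R)\ge a\log K+4n\log\log K-n$ and $M\le2\log K$, so Theorem 4.1 gives the lower bound. The remaining upper bounds follow from (4.1). ∎

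**Remark 4.5.** He and Gu state Theorem 1.2 for all $d>1$, but their construction needs enough coordinates to fill its blocks. With unit-norm features and weights, some condition on $d$ is necessary. By Corollary 4.4, for unit variances a bound of $\tilde\Omega(\sqrt K)$ at confidence $1-1/K$ holds exactly when $d\ge3$.

### 4.2 Proof of Theorem 4.1

**Paraboloid decision sets.** Let $\mu=(1/2,\theta)$ with $\theta\in\mathbb R^n$. Given a center $m\in\mathbb R^n$ and a scale $\phi>0$, index actions by $v\in\mathbb R^n$:
$$x(v)=\phi\big(-2\langle v,m\rangle-\|v\|^2,\ v\big),\qquad \langle\mu,x(v)\rangle=\phi\big(\langle v,\theta-m\rangle-\tfrac12\|v\|^2\big).$$
The best index is $v^*=\theta-m$. If $x(v^*)$ is available, the regret of $x(v)$ equals the *nominal regret*
$$\Delta=\tfrac\phi2\|\theta-m-v\|^2 .$$
The first coordinate of $x(v^*)$ is $\phi(\|v^*\|^2-2\langle v^*,\theta\rangle)$. Therefore
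$$\|x(v^*)\|\le3\phi\|v^*\|\quad\text{whenever }\|\theta\|\le\tfrac12\text{ and }\|v^*\|\le1.\tag{4.2}$$

We compute under the prior $\pi_0=N(0,I/p_0)$, where $p_0\ge8n$. The event $\mathcal B=\{p_0\|\theta\|^2\le2n\}$ has probability at least $1/2$ and implies $\|\theta\|\le1/2$. The actual instance draws $\theta$ from $\pi_0$ conditioned on $\mathcal B$. There, the probability of any event $\mathcal E$ is at most $2\,\mathbb P(\mathcal E\cap\mathcal B)$.

**The environment.** Fix $\kappa,\gamma>0$ and put $\eta=\gamma\sqrt\kappa$. The environment maintains a number $p_k$ and a Gaussian density $\pi_k=N(m_k,P_k^{-1})$.

Round $k$ is *active* if $\sigma_k>0$ and $\Lambda_{k-1}<\Lambda$. In an inactive round, $\mathcal D_k=\{0\}$, $\Delta_k=0$, and nothing is updated. An active round uses the center $m_{k-1}$ and
$$\phi_k=\frac{\sigma_k^2\sqrt\kappa\,p_{k-1}}{\gamma},\qquad \mathcal D_k=\{x(v):\|x(v)\|\le\sigma_k^2\},\qquad p_k=(1+\kappa\sigma_k^2)p_{k-1}.$$
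Let $v_k$ be the chosen index and $\Delta_k=\Delta_k(\theta)$ its nominal regret. Let $f_k(\cdot\mid\theta)$ be the conditional density of $y_k=r_k/\sigma_k$. The update is
$$\pi_k(\theta)\propto\pi_{k-1}(\theta)\,e^{-\eta\Delta_k(\theta)}f_k(y_k\mid\theta).\tag{4.3}$$
The middle factor favors the parameters under which the learner has been doing well. Since $\eta\phi_k=p_k-p_{k-1}$,
$$P_k=p_kI+A_k,\qquad A_k=\sum_{j\le k\text{ active}}\frac{\phi_j^2}{\sigma_j^2}v_jv_j^\top,\qquad \operatorname{tr}A_k\le\Lambda_k .$$
The decision sets depend on $\theta$ only through the observed rewards.

**Lemma 4.6.** *Let $S_k=\eta\sum_{j\le k}\Delta_j$ and $\psi=1-(1-\gamma)_+^2$. For every team:*

*(a) $\mathbb E\big[e^{-S_K}(p_K/p_0)^{n\psi/2}\big]\le1$.*

*(b) For $z>0$, with probability at least $1-e^{-z}$, all $k\le K$ satisfy*
$$\|\theta-m_k\|_{P_k}^2\le2z+2S_k+p_0\|\theta\|^2+\log\det(P_k/p_0).$$

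The proof is in Appendix C. Part (a) controls the nominal regret, and part (b) will show that the best action is available.

*Proof of Theorem 4.1.* Set
$$\ell=M-5\log M,\qquad\kappa=\ell/\Lambda,\qquad p_0=8nM,$$
so that $\eta R=n\gamma h\sqrt\ell$. If $h\ge1$ and $h>\sqrt\ell-1$, then $M=L$ and $J(R)\le2n$, and the claim is trivial. In the other two cases we choose $\gamma$ so that
$$\eta R-\frac{n\psi}2(\ell-1)\le-J(R)+\frac n2(M-\ell)+2n,\qquad \eta R\le nM,\qquad\gamma^2\ge\frac{e^{M-L}}M.\tag{4.4}$$

- If $1\le h\le\sqrt\ell-1$, take $\gamma=1-h/\sqrt\ell$. The first expression in (4.4) is at most $-\frac n2(\sqrt\ell-h)^2+\frac n2$. Also $(\sqrt L-h)^2-(\sqrt\ell-h)^2\le L-\ell$.
- If $h<1$, take $\gamma=\max\{1,1/(h\sqrt\ell)\}$, so $\psi=1$. Since $h\sqrt{2\log(1/h)}\le1$, we have $\eta R=n\max\{h\sqrt\ell,1\}\le nh\sqrt L+n$. Also $J(R)=\frac n2(M+h^2)-nh\sqrt L$.

This proves the first inequality in (4.4). The other two follow directly from the choice of $\gamma$.

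*Step 1: the nominal regret is rarely small.* Since $R\ge1$, we have $\ell\le M\le2\log\Lambda$. On $\{\Lambda_K\ge\Lambda\}$, concavity of the logarithm gives
$$\log(p_K/p_0)\ge\Lambda\log(1+\kappa)\ge\ell-\ell^2/(2\Lambda)\ge\ell-1 .$$
Markov's inequality, Lemma 4.6(a) and (4.4) yield
$$\mathbb P(\Lambda_K\ge\Lambda,\ S_K\le\eta R)\le\exp\big(-J(R)+\tfrac52n\log M+2n\big).\tag{4.5}$$

*Step 2: nominal and true regret agree.* Suppose that $\mathcal B$ holds, that $\mathrm{Regret}(K)\le R$, and that the event of Lemma 4.6(b) holds with $z=nM$. We show by induction that $x(v^*)\in\mathcal D_k$ in every active round $k$.

The induction hypothesis gives $S_{k-1}\le\eta R\le nM$. Since round $k$ is active, $p_{k-1}\le p_0e^\ell$ and $\operatorname{tr}A_{k-1}\le\Lambda$. Hence
$$\log\det(P_{k-1}/p_0)\le n\log(e^\ell+e^L)\le n(M+1).$$
Lemma 4.6(b) now gives $p_{k-1}\|v^*\|^2\le5nM+3n\le p_0$, and in particular $\|v^*\|\le1$. By (4.2) and (4.4),
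$$\frac{\|x(v^*)\|^2}{\sigma_k^4}\le\frac{9\kappa p_0^2e^\ell}{\gamma^2}\le576M^4e^{\ell-M}=\frac{576}M\le1 .$$
This completes the induction, so $S_K=\eta\,\mathrm{Regret}(K)\le\eta R$.

The probability in the theorem is therefore at most twice the sum of $e^{-nM}$ and (4.5). Since $J(R)\le nM/2$, the theorem follows for large $L_0$. ∎

### 4.3 Proof Sketch of Theorem 4.2

The full proof is in Appendix A. Actions are drawn using the following lemma. It is a centered form of the information-ratio bound of Russo and Van Roy (2016), in the minimax formulation of Foster et al. (2021).

**Lemma 4.7.** *Let $\mathcal A,\Theta\subset\mathbb R^d$ be nonempty and compact, with $\Theta$ in an affine subspace of dimension $q$. For any $m\in\mathbb R^d$ and $\lambda>0$, some distribution $\nu$ on $\mathcal A$ satisfies, for all $\vartheta\in\Theta$,*
$$\max_{x\in\mathcal A}\langle x,\vartheta\rangle-\mathbb E_{x\sim\nu}\langle x,\vartheta\rangle\le\frac q{2\lambda}+\frac\lambda2\operatorname{Var}_{x\sim\nu}\langle x,\vartheta-m\rangle .$$

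**Pretending that the noise is small.** A learner tuned to noise level $\rho<1$ has regret about $\rho n\sqrt{KL}$ if the noise happens to amplify its prediction errors by $1/\rho$. The amplified errors have total square about $nL$, and the noise supplies a fraction $1-\rho$ of each. This has probability about $\exp(-(1-\rho)^2nL/2)$, which is the first term of $J$.

**Removing one dimension.** Optimal actions depend only on the direction of $\mu$. At negligible cost in probability, the learner guesses a hyperplane that nearly contains $\mu$ and works inside it. It centers the features, as in Krishnamurthy et al. (2018), to cancel the common reward offset caused by the error in this guess.

## 5 Sharp Lower Bound with Adaptive Total Variance

We now compare the regret with the realized $\Lambda_K$, which the environment does not know in advance. This is the setting of Theorem 1.2.

### 5.1 Main Results

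**Theorem 5.1.** *Let $d\ge2$ and $0<\epsilon\le1/12$. There is a random instance such that, for every $K$ and every team, with probability at least $1-8\epsilon^{-1}e^{-\epsilon^3n/4}\lceil\log_4(K+1)\rceil$,*
$$\mathrm{Regret}(k)\ge(2-12\epsilon)\,n\sqrt{\Lambda_k}\qquad\text{for all }k\le K\text{ with }\Lambda_k\ge5000\,n^2/\epsilon^6 .$$

**Theorem 5.2.** *For integers $2\le\Lambda<K$, there is a team with $\Lambda_K\ge\Lambda$ always such that, on every instance,*
$$\mathbb E\bigg[\frac{\mathrm{Regret}(K)}{\sqrt{\Lambda_K}}\bigg]\le2d\cdot\frac{\log K+C\sqrt{\log K}}{\log(K/\Lambda)}+\frac{2d}{\sqrt\Lambda}.$$

**Remark 5.3.** For $d\ge C\log K$, Theorem 5.1 gives the conclusion of Theorem 1.2 with no logarithmic loss. It remains informative down to $d\approx\log\log K$.

**Remark 5.4.** Let $d\to\infty$ with $\log d=o(\log K)$ and $\log\log K=o(d)$, and consider teams with $\Lambda_K\ge d^3$. The two theorems give
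$$\inf_{\text{team}}\ \sup_{\text{instance}}\ \mathbb E\big[\mathrm{Regret}(K)/\sqrt{\Lambda_K}\big]=(2+o(1))\,d .$$
By Markov's inequality, no constant above $2$ can be forced with probability tending to one. For a prefixed sequence, in contrast, Theorem 4.1 forces $(1-o(1))d\sqrt{\Lambda_K\log(\Lambda_K/d^2)}$. So the weak adversary removes a factor of $\frac12\sqrt{\log(\Lambda_K/d^2)}$, and asymptotically no more.

### 5.2 Proof Sketch of Theorem 5.1

The full proof is in Appendix B. The environment centers a paraboloid at the posterior mean and chooses a normalized curvature $f$. Suppose that over an amount $dt$ of variance, the learner raises the logarithm of the average posterior precision by $dU$. The regret per dimension is then at least about $\frac12(f\,dt+dU/f)$.

The environment adjusts $f$ to keep this quantity equal to $dt/\sqrt t$. Then
$$dU=(2f/\sqrt t-f^2)\,dt\le dt/t,$$
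so the precision grows at most linearly in $t$. This is what keeps the best action inside the unit ball. Integrating $dt/\sqrt t$ gives the constant $2$.

### 5.3 Proof of Theorem 5.2

The adversary draws $T\in\{\Lambda,\dots,K\}$ with $\mathbb P(T=t)=1/(tH)$, where the normalizer satisfies $H\ge\log(K/\Lambda)$. It sets $\sigma_k=1$ for $k\le T$ and $\sigma_k=0$ afterwards.

After round $T$, the learner uses the noiseless rule of He and Gu (2025). It plays outside the span of its noiselessly observed actions when it can, and otherwise knows the best action. This costs at most $2d$ in total.

Up to round $T$, the interaction coincides with a run with unit variances that is independent of $T$. We analyze that run. Let
$$p=\sqrt{\log K},\qquad P_k=pI+\sum_{j\le k}x_jx_j^\top,\qquad m_k=P_k^{-1}\sum_{j\le k}x_jr_j .$$
The learner samples from Lemma 4.7 with $\mathcal A=\mathcal D_k$, $\Theta$ the unit ball, $m=m_{k-1}$ and $\lambda_k=\sqrt{k-1/2}$. Put $g_k=\langle x_k,\mu-m_{k-1}\rangle$. The expected regret of round $k$ is at most $d/(2\lambda_k)+\lambda_k\mathbb Eg_k^2/2$.

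Let $w_k^2=\|x_k\|_{P_{k-1}^{-1}}^2\le1/p$. The Sherman–Morrison formula gives
$$\|\mu-m_k\|_{P_k}^2-\|\mu-m_{k-1}\|_{P_{k-1}}^2=\frac{w_k^2\xi_k^2-2g_k\xi_k-g_k^2}{1+w_k^2}.$$
Take expectations, sum, and use $\sum_k\log(1+w_k^2)=\log\det(P_K/p)$. This yields
$$\mathbb E\sum_kg_k^2\le(1+1/p)\big(p+d\log(1+K)\big)=d\log K+O\big(d\sqrt{\log K}\big).$$
Finally, $\sum_{t\ge k}t^{-3/2}\le2/\lambda_k$ and $\sum_{k\le K}\lambda_k^{-2}\le2+\log K$. Hence
$$\mathbb E\,\frac{\mathrm{Regret}(T)}{\sqrt T}\le\frac1H\sum_{k\le K}\Big(\frac d{\lambda_k^2}+\mathbb Eg_k^2\Big)\le\frac{2d\log K+O(d\sqrt{\log K})}{H}.$$
Since $\Lambda_K=T$, the theorem follows. ∎

## 6 Conclusion and Future Work

We found the exponent of the best probability with which a learner can beat the variance-dependent lower bound. We also found, in high dimension, the exact value of a cooperating weak adversary. Two questions remain open. The first is whether the exponent $J$ can be forced by decision sets that ignore past rewards. The second is the best constant in Theorem 5.1 when $d$ is fixed and $K\to\infty$, a regime that our proof does not cover.

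## Appendix A: Proof of Theorem 4.2

We prove the following statement with an absolute constant $C_0\ge2$.

**Proposition A.1.** *For each $\rho\in[L^{-1/2},1]$, some algorithm satisfies, on every instance,*
$$\mathbb P\big(\mathrm{Regret}(K)\le\rho n\sqrt{KL}+C_0n\sqrt K\big)\ge\exp\big(-\tfrac12(1-\rho)^2nL-O(n\sqrt L)\big).$$

If $h>C_0+1$, Theorem 4.2 follows by taking $\rho=\min\{1,(h-C_0)/\sqrt L\}$. If $h\le C_0+1$, it follows from (4.1), because
$$n\log(K/R)=nL/2+n\log(1/h)\le J(R)+nh\sqrt L .$$

**The algorithm.** Draw a uniform unit vector $u$, and independently draw $b$ with $\log b$ uniform on $[-L,1]$. Let $\Pi$ be the orthogonal projection onto $u^\perp$. The matrices $P_k$ and $G_k$ below act on $u^\perp$. Set
$$m_0=bu,\qquad P_0=nL^4I,\qquad\beta^2=2nL,\qquad w=\beta L/\sqrt K .$$
In round $k$, let
$$\Theta_k=\{m_{k-1}+e:\ e\in u^\perp,\ \|e\|_{P_{k-1}}\le\beta\}.$$
Let $\mathcal A_k$ be the compact set of actions in $\mathcal D_k$ that are optimal for some point of $\Theta_k$, and put
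$$W_k=\rho^{-1}\max_{x,x'\in\mathcal A_k}\|\Pi(x-x')\|_{P_{k-1}^{-1}} .$$

- If $W_k>w$, the round is *wide*, and $\nu_k$ is uniform on a maximizing pair.
- Otherwise, $\nu_k$ is given by Lemma 4.7 for $\mathcal A_k$, $\Theta_k$, $m_{k-1}$ and $\lambda=\rho^{-1}\sqrt{K/L}$, with $q=n$.

Play $x_k\sim\nu_k$, and let $\bar x_k$ be the mean of $\nu_k$. Update by
$$z_k=\Pi(x_k-\bar x_k)/\rho,\qquad G_k=\mathbb E_{\nu_k}z_kz_k^\top,\qquad P_k=P_{k-1}+G_k,$$
$$y_k=r_k-\langle x_k,m_{k-1}\rangle,\qquad m_k=m_{k-1}+P_k^{-1}z_ky_k .$$

*Proof of Proposition A.1.* If $\|\mu\|\le e^{-L/2}=n/\sqrt K$, the regret is always at most $2n\sqrt K$. Assume otherwise.

*Step 1: deterministic bounds.* We have $\|z_k\|\le2\sqrt L$, $\operatorname{tr}G_k\le L$, and $\|z_k\|_{P_k^{-1}}\le W_k\le1$. Put $t_k=\operatorname{tr}(P_k^{-1}G_k)$. Concavity of $\log\det$ gives
$$\sum_kt_k\le\log\frac{\det P_K}{\det P_0}\le n\log(1+e^L/L^3)\le nL .$$
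A wide round raises $\log\det P_k$ by $\log(1+W_k^2/4)\ge W_k^2/5$. Hence
$$\sum_{\text{wide}}W_k^2\le5nL,\qquad\sum_kW_k^2\le5nL+Kw^2\le3nL^3.\tag{A.1}$$

*Step 2: the initial guess.* Let $\alpha=\langle u,\mu\rangle/b$. By Lemma D.2, the event
$$\big\|u-\mu/\|\mu\|\big\|\le L^{-2},\qquad1-\frac1{nL^2}\le\alpha\le1$$
has probability at least $\frac12(2L^2)^{-n}/(nL^2(L+1))=e^{-O(n\log L)}$. Condition on such a pair $(u,b)$.

The vector $\tilde\mu=\mu/\alpha$ lies in $m_0+u^\perp$ and has the same optimal actions as $\mu$. Regret under $\mu$ is at most regret under $\tilde\mu$. Define
$$e_k=\tilde\mu-m_k,\qquad V_k=\|e_k\|_{P_k}^2,\qquad\tau=\min\big(\{k:V_k>\beta^2\}\cup\{K\}\big).$$
Since $\|e_0\|\le2L^{-2}$, we have $V_0\le4n$.

Fix $k\le\tau$, so that $\tilde\mu\in\Theta_k$. An optimal action $x^*$ then lies in $\mathcal A_k$. If $x\in\mathcal A_k$ is optimal for $\vartheta\in\Theta_k$, then
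$$0\le\langle x^*-x,\tilde\mu\rangle\le\langle x^*-x,\tilde\mu-\vartheta\rangle\le2\beta W_k.\tag{A.2}$$
Put $g_k=\langle z_k,e_{k-1}\rangle$ and $o_k=\langle\bar x_k,\mu-m_{k-1}\rangle$. From $\|e_{k-1}\|\le\sqrt2L^{-3/2}$ and $\|\mu-\tilde\mu\|\le2L^{-2}$, we get $|g_k|\le3/L$ and $|o_k|\le1/L$.

*Step 3: change of measure.* Define
$$\delta_k=\mathbb 1\{k\le\tau\}\big[(1-\rho)g_k+(1-\alpha)\langle x_k-\bar x_k,\tilde\mu\rangle\big].$$
Let $\mathbb Q$ be the law of the interaction when $\xi_k=\delta_k+\xi_k'$ for fresh standard normal variables $\xi'_k$, with all other rules unchanged. Using $\mu-m_{k-1}=e_{k-1}-(1-\alpha)\tilde\mu$, we obtain
$$y_k=g_k+o_k+\xi_k'\quad(k\le\tau),\qquad\log\frac{d\mathbb Q}{d\mathbb P}=\sum_k\big(\tfrac12\delta_k^2+\delta_k\xi_k'\big).$$
By (A.1) and (A.2), the squares of the second terms in $\delta_k$ sum to at most $24$. Thus
$$\Big(\sum_k\delta_k^2\Big)^{1/2}\le(1-\rho)\Big(\sum_{k\le\tau}g_k^2\Big)^{1/2}+5.\tag{A.3}$$

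*Step 4: the run under $\mathbb Q$.* Let $\mathbb E_k$ be the conditional $\mathbb Q$-expectation just before $x_k$ is drawn. Then $o_k$ is determined and $\mathbb E_kg_k=0$. Put $s_k=\mathbb E_kg_k^2=\|e_{k-1}\|_{G_k}^2$. The update gives
$$V_k-V_{k-1}=s_k-2g_ky_k+\|z_k\|_{P_k^{-1}}^2\,y_k^2 .$$
For $k\le\tau$, this has conditional mean at most $-s_k+(1+16/L^2)t_k$ and conditional variance $O(s_k+t_k)$. Hence
$$V_\tau+\sum_{k\le\tau}s_k\le nL+5n+N,\tag{A.4}$$
where $N$ is the sum of the centered increments up to $\tau$. Taking expectations gives $\mathbb E_{\mathbb Q}\sum_{k\le\tau}s_k\le2nL$.

Consequently the three martingale sums
$$N,\qquad\sum_{k\le\tau}(g_k^2-s_k),\qquad\sum_k\delta_k\xi_k'$$
have second moments $O(nL)$. The regret minus the sum of its conditional means has second moment at most $4K$. By Chebyshev's inequality, there is an event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge1/2$ on which the first three are $O(\sqrt{nL})$ and the fourth is $O(\sqrt K)$.

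On $\mathcal E$, (A.4) gives $V_\tau\le\beta^2$, so $\tau=K$. Moreover, both $\sum_ks_k$ and $\sum_kg_k^2$ are at most $nL+O(n\sqrt L)$.

By (A.1) and (A.2), the conditional mean regrets of wide rounds sum to at most $10\beta nL/w=10n\sqrt K$. By Lemma 4.7, those of the other rounds sum to at most
$$\frac{\rho n\sqrt{KL}}2+\frac\rho2\sqrt{\frac KL}\sum_ks_k\le\rho n\sqrt{KL}+O(n\sqrt K).$$
So the regret bound holds on $\mathcal E$ for an absolute $C_0$.

Finally, (A.3) shows that on $\mathcal E$,
$$\log\frac{d\mathbb Q}{d\mathbb P}\le\tfrac12(1-\rho)^2nL+O(n\sqrt L).$$
Therefore $\mathbb P(\mathcal E\mid u,b)\ge\frac12\exp(-\frac12(1-\rho)^2nL-O(n\sqrt L))$. Multiplying by the probability from Step 2 completes the proof. ∎

## Appendix B: Proof of Theorem 5.1

We use the paraboloids, the Gaussian prior and the event $\mathcal B$ of Section 4.2, with
$$p_0=8n/\epsilon,\qquad t_0=(48n/\epsilon^2)^2,\qquad t_k=t_0+\Lambda_k,\qquad g_k=(1-\epsilon)/\sqrt{t_k}.$$

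**The environment.** It maintains the ordinary posterior $N(m_k,P_k^{-1})$ of $\theta$, given the rewards and the side observations described below. Put $\bar p_k=\operatorname{tr}P_k/n$. It also maintains a deficit $D_k$, with $D_0=0$.

Round $k$ uses the center $m_{k-1}$ and
$$f_k=\frac{D_{k-1}}{\epsilon t_k},\qquad\phi_k=\sigma_k^2f_k\bar p_{k-1},\qquad\mathcal D_k=\Big\{x(v):\|v\|^2\le\frac{p_0}{\bar p_{k-1}},\ \|x(v)\|\le1\Big\}.$$
If $\phi_k=0$, then $\mathcal D_k=\{0\}$ and we put $v_k=0$. After the learner chooses $v_k$, define
$$b_k=\frac{\sigma_k^2f_k}2\Big(1+\frac{\bar p_{k-1}\|v_k\|^2}n\Big),\qquad u_k=2f_kb_k-\sigma_k^2f_k^2,\qquad D_k=D_{k-1}+\sigma_k^2g_k-b_k .$$
The quantity $nb_k$ will serve as an observable proxy for the regret.

The reward adds a matrix of trace $nu_k\bar p_{k-1}$ to the precision. If $u_k>0$, the environment also observes $\theta$ plus independent Gaussian noise of precision $\epsilon u_k\bar p_{k-1}I$. Hence
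$$\bar p_k=\big(1+(1+\epsilon)u_k\big)\bar p_{k-1},\qquad P_k\succeq\tfrac\epsilon2\,\bar p_kI.\tag{B.1}$$
Fix the team's seed. Then $\sigma_k$, $v_k$ and $b_k$ are functions of the earlier rewards and side observations. Given these data, $\theta\sim N(m_{k-1},P_{k-1}^{-1})$.

*Step 1: the deficit stays small.* We claim that $0\le D_k\le2\epsilon\sqrt{t_k}$. Assume this for $k-1$. Then $0\le f_k\le2/\sqrt{t_k}$, and the constraint on $v_k$ gives
$$\sigma_k^2f_k/2\le b_k\le5\sigma_k^2f_k/\epsilon\le D_{k-1}.$$
So $D_k\ge0$. With $\omega=\sigma_k^2/(2\epsilon t_k)\in[0,1]$, we also get $D_k\le(1-\omega)D_{k-1}+\omega\cdot2\epsilon\sqrt{t_k}$. This proves the claim.

Now $\sum_{j\le k}b_j=\sum_{j\le k}\sigma_j^2g_j-D_k$. Comparison with integrals gives
$$2(1-\epsilon)\big(\sqrt{t_k}-\sqrt{t_0+1}\big)-2\epsilon\sqrt{t_k}\le\sum_{j\le k}b_j\le2\sqrt{t_k}.\tag{B.2}$$

*Step 2: the precision grows at most linearly.* Step 1 gives $|D_k-D_{k-1}|\le10\sigma_k^2/(\epsilon\sqrt{t_k})$. Therefore
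$$\begin{aligned}
\frac{D_k^2}{\epsilon t_k}-\frac{D_{k-1}^2}{\epsilon t_{k-1}}
&\le2f_k(\sigma_k^2g_k-b_k)+\frac{100\sigma_k^2}{\epsilon^3t_k^2}\\
&=\sigma_k^2(2f_kg_k-f_k^2)-u_k+\frac{100\sigma_k^2}{\epsilon^3t_k^2}\\
&\le(1-\epsilon)\frac{\sigma_k^2}{t_k}-u_k ,
\end{aligned}$$
where the last inequality uses $2f_kg_k-f_k^2\le g_k^2$ and $t_k\ge200/\epsilon^4$. Summing gives $\sum_{j\le k}u_j\le(1-\epsilon)\log(t_k/t_0)$. By (B.1),
$$\bar p_k\le p_0t_k/t_0.\tag{B.3}$$

*Step 3: most rounds are good.* Let $v^*=\theta-m_{k-1}$. Call round $k$ *good* if
$$\|v^*\|^2\le p_0/\bar p_{k-1}\qquad\text{and}\qquad\|v^*-v_k\|^2\ge(1-2\epsilon)B_k,$$
where $B_k=n/\bar p_{k-1}+\|v_k\|^2$. By (B.1), the first condition fails with conditional probability at most $\mathbb P(\chi_n^2>4n)\le e^{-n/2}$.

For the second, apply Lemma D.1 with $c=\epsilon^2\bar p_{k-1}/2$. We have $cP_{k-1}^{-1}\preceq\epsilon I$ and $\operatorname{tr}P_{k-1}^{-1}\ge n/\bar p_{k-1}$. So the conditional expectation of $e^{-c\|v^*-v_k\|^2/2}$ is at most $e^{-c(1-\epsilon)B_k/2}$. By Markov's inequality, the second condition fails with conditional probability at most $e^{-c\epsilon B_k/2}\le e^{-\epsilon^3n/4}$.

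Thus each round is bad with conditional probability at most $q=2e^{-\epsilon^3n/4}$.

On $\mathcal B$, in a good round, (4.2) and (B.3) give
$$\|x(v^*)\|\le3f_k\sqrt{p_0\bar p_{k-1}}\le6p_0/\sqrt{t_0}\le1 .$$
So $x(v^*)\in\mathcal D_k$, and the regret of the round is at least $(1-2\epsilon)\phi_kB_k/2=(1-2\epsilon)nb_k$.

*Step 4: all times at once.* For $1\le i\le\lceil\log_4(K+1)\rceil$, put
$$T_i=4^it_0,\qquad X_i=\sum_kb_k\,\mathbb 1\{t_k\le T_i,\ k\text{ is bad}\}.$$
By Step 3 and (B.2), $\mathbb EX_i\le2q\sqrt{T_i}$. Hence $X_i\le\epsilon\sqrt{T_i}$ for all $i$, except with probability $2q\epsilon^{-1}\lceil\log_4(K+1)\rceil$.

Assume this event and $\mathcal B$. Let $\Lambda_k\ge5000n^2/\epsilon^6$, so that $\sqrt{t_0+1}\le\epsilon\sqrt{t_k}$. Choose $i$ with $t_k\le T_i\le4t_k$. By (B.2),
$$\mathrm{Regret}(k)\ge(1-2\epsilon)n\Big(\sum_{j\le k}b_j-X_i\Big)\ge(1-2\epsilon)(2-8\epsilon)n\sqrt{t_k}\ge(2-12\epsilon)n\sqrt{\Lambda_k}.$$
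Conditioning the prior on $\mathcal B$ at most doubles the failure probability. ∎

## Appendix C: Proof of Key Lemmas

### C.1 Proof of Lemma 4.6

Fix the team's seed. In inactive rounds, let $y_k=\xi_k$ and let $f_k$ be the standard normal density, so that (4.3) holds in every round. All choices in round $k$ are functions of $y_1,\dots,y_{k-1}$. Define
$$Z_k=\int\pi_{k-1}e^{-\eta\Delta_k}\,d\theta\le1,\qquad q_k(y)=\frac1{Z_k}\int\pi_{k-1}e^{-\eta\Delta_k}f_k(y\mid\theta)\,d\theta .$$
Each $q_k$ is a probability density in $y$. Iterating (4.3) gives
$$\pi_0(\theta)\,e^{-S_k}\prod_{j\le k}f_j(y_j\mid\theta)=\pi_k(\theta)\prod_{j\le k}Z_j\,q_j(y_j).\tag{C.1}$$

*Part (a).* Take $k=K$ in (C.1), divide by $\prod_jZ_j$, and integrate over $\theta,y_K,\dots,y_1$ in this order. We obtain
$$\mathbb E\Big[e^{-S_K}\Big/\prod_kZ_k\Big]=1 .$$
It remains to show that $\prod_kZ_k\le(p_K/p_0)^{-n\psi/2}$ on every history.

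Let $a_k=\operatorname{tr}A_k/n$. In an active round, apply Lemma D.1 with $c=p_k-p_{k-1}$. The function $s\mapsto\log(1+c/s)$ is convex, and the eigenvalues of $P_{k-1}$ have mean $p_{k-1}+a_{k-1}$. Also, $(I+cP_{k-1}^{-1})^{-1}\succeq(p_{k-1}/p_k)I$. Hence
$$-\frac2n\log Z_k\ge\log\frac{p_k+a_{k-1}}{p_{k-1}+a_{k-1}}+\frac{c\,p_{k-1}\|v_k\|^2}{np_k}=\log\frac{p_k+a_{k-1}}{p_{k-1}+a_{k-1}}+\gamma^2\,\frac{a_k-a_{k-1}}{p_k},$$
where the equality uses $\phi_k^2/\sigma_k^2=c\,p_{k-1}/\gamma^2$. In inactive rounds, the first and last expressions are both zero.

Summation by parts gives
$$\sum_k\frac{a_k-a_{k-1}}{p_k}\ge\sum_ka_{k-1}\Big(\frac1{p_{k-1}}-\frac1{p_k}\Big).$$
Consequently,
$$-\frac2n\sum_k\log Z_k\ge\sum_k\int_{p_{k-1}}^{p_k}\Big(\frac1{1+a_{k-1}/p}+\gamma^2\frac{a_{k-1}}p\Big)\frac{dp}p\ge\psi\log\frac{p_K}{p_0}.$$
The last step uses $\frac1{1+u}+\gamma^2u\ge\psi$ for $u\ge0$. For $\gamma\le1$, this is the inequality $\frac1{1+u}+\gamma^2(1+u)\ge2\gamma$. For $\gamma>1$, it follows from the case $\gamma=1$.

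*Part (b).* We use a mixture martingale, as in Abbasi-Yadkori et al. (2011). Given $\theta$, the process $\prod_{j\le k}q_j(y_j)/f_j(y_j\mid\theta)$ is a nonnegative martingale of mean one. By Ville's inequality, it stays below $e^z$ with probability at least $1-e^{-z}$. By (C.1) and $Z_j\le1$, it is at least $e^{-S_k}\pi_0(\theta)/\pi_k(\theta)$. Substituting the two Gaussian densities proves the claim. ∎

### C.2 Proof of Lemma 4.7

Move the variance term to the left side, and average over a distribution $\omega$ on $\Theta$. The result is weakly continuous, convex in $\nu$ and linear in $\omega$. By Sion's minimax theorem, it suffices to find a suitable $\nu$ for each $\omega$.

Let $\vartheta\sim\omega$, let $X\in\mathcal A$ be optimal for $\vartheta$, and let $\nu$ be the law of $X$. Write $\Sigma=\operatorname{Cov}(\vartheta)$ and $G=\operatorname{Cov}(X)$. Let $(\zeta_i,w_i)$ be the orthonormal eigenpairs of $\Sigma$ with $\zeta_i>0$. There are at most $q$ of them. The averaged regret of $\nu$ equals
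$$\sum_i\operatorname{Cov}\big(\langle X,w_i\rangle,\langle\vartheta,w_i\rangle\big)\le\sum_i\sqrt{\zeta_i\,w_i^\top Gw_i}\le\frac q{2\lambda}+\frac\lambda2\operatorname{tr}(G\Sigma).$$
Finally, $\operatorname{tr}(G\Sigma)\le\mathbb E_\omega\|\vartheta-m\|_G^2$, which is the averaged variance term. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1** (Gaussian integral). *If $Y\sim N(0,P^{-1})$, $v\in\mathbb R^n$ and $c\ge0$, then*
$$-2\log\mathbb Ee^{-c\|Y-v\|^2/2}=\log\det(I+cP^{-1})+c\,v^\top(I+cP^{-1})^{-1}v .$$

This follows by diagonalizing $P$ and completing the square.

**Lemma D.2** (Ball, 1997, Lemma 2.3). *Let $u$ be uniform on the unit sphere of $\mathbb R^d$. For a unit vector $v$ and $0\le s\le2$,*
$$\mathbb P(\|u-v\|\le s)\ge\tfrac12(s/2)^{d-1}.$$
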